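# Tight Bounds for Fair Correlation Clustering in Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of a vertex-colored graph is fair if every cluster reproduces the color ratio $c_1:\dots:c_k$ of the graph. Casel, Friedrich, Schirneck, and Wietheger [FORC 2023] showed that Fair Correlation Clustering is NP-hard on trees, and solved it on forests in time $n^{O(\tau)}$, where $\tau=\prod_i(c_i+1)$. They asked whether it is fixed-parameter tractable in the cluster size, and whether it is tractable on a path with ratio $1:c$.

We answer both questions negatively, under standard assumptions. The Exponential Time Hypothesis implies that time $n^{\Omega(\tau)}$ is necessary for *every* color ratio with sufficiently large $\tau$, already on a single path. On paths with ratio $1:c$, the problem is NP-hard and W[1]-hard in $c$, even with relaxed fairness. This also settles the parameterization by treewidth plus fairlet size, which Blaha et al. (2026) left open.

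We further determine the approximability on forests. A ratio of $1+O(1/\log n)$ is achievable in polynomial time, and this is optimal unless P = NP. It yields an efficient approximation scheme whose doubly exponential dependence on $1/\varepsilon$ is necessary under the Exponential Time Hypothesis.

## 1 Introduction

When a clustering informs decisions about people, one may require that no protected group is concentrated in a few clusters. Chierichetti, Kumar, Lattanzi, and Vassilvitskii [9] express this by giving each object a color and constraining the colors within each cluster.

**Definition (Fair Clustering).** A subset of a colored set $V$ is *fair* if each color has the same share in it as in $V$. A *fair clustering* is a partition of $V$ into fair subsets.

In Correlation Clustering [4], the objects are the vertices of a graph. A clustering pays one unit for each edge between clusters and for each non-edge within a cluster. Fair Correlation Clustering asks for the cheapest fair clustering.

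Suppose that $k\ge2$ colors occur in the ratio $c_1:\dots:c_k$, written in lowest terms. Two numbers govern this paper:
$$d=\sum_{i=1}^k c_i,\qquad \tau=\prod_{i=1}^k(c_i+1).$$
The first is the size of a smallest fair set, also called a *fairlet*. The second counts the possible color compositions of a subset of a fairlet. We have $d<\tau\le 2^d$.

Without fairness, forests are easy instances, so they show what the constraint itself costs. Casel, Friedrich, Schirneck, and Wietheger [7] used them to ask which color ratios are tractable. They gave an $n^{O(\tau)}$-time algorithm and a polynomial-time approximation scheme (PTAS). They also proved NP-hardness for ratio $1:c$ on forests of paths, on trees of diameter 4, and on trees of degree 5. Their hardness result for a single path needs $n/2$ colors.

All of these reductions use clusters whose size is polynomially related to $n$. They leave room for an $f(d)\cdot n$ algorithm on all forests, and for a polynomial-time algorithm on two-colored paths. We exclude both, and show that the exponent $\Theta(\tau)$ is the right one for each individual ratio.

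### 1.1 Related Work

The closest subsequent work is by Blaha, Ganian, Gillig, Højlev, and Wietheger [6]. They prove fixed-parameter tractability for the vertex cover number, for treedepth plus $d$, and for treewidth when $d\le2$. For treewidth plus $d$ they give an XP algorithm and pose fixed-parameter tractability as an open problem.

On general graphs, the study of approximations began with Ahmadian et al. [2] and Ahmadi et al. [1]. Chakraborty et al. [8] obtain a factor of $O(k^{3.81})$ for arbitrary ratios. On paths, the problem amounts to splitting a necklace among $n/d$ thieves with the fewest cuts. The related paint shop problem is NP-hard for two letters [10], but, as noted in [7], that proof uses unequal shares.

Several of our tools are borrowed.

- Packing many equations into the digits of a few numbers is a known source of lower bounds for integer programming [11].
- We solve a configuration LP in the manner of Karmarkar and Karp [16]. We round it by repeatedly halving the few fractional objects, as Alon and Graur [3] do for necklaces.
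- Our inapproximability proof follows the Garey–Johnson reduction from 3-Dimensional Matching to 4-Partition [13], with codewords in place of numbers.

## 2 Contribution

Table 1 compares our results with the previous ones. ETH denotes the Exponential Time Hypothesis.

| Question | Previously [6, 7] | This paper |
|---|---|---|
| Exact solution, fixed ratio | $n^{O(\tau)}$ on forests | $n^{\Omega(\tau)}$ on paths under ETH |
| Parameter $d$ | in XP, FPT open | W[1]-hard on two-colored paths |
| NP-hardness on trees, ratio $1:c$ | degree 5, paths open | degree 2 |
| Polynomial-time ratio on forests | $1+\varepsilon$ for fixed $\varepsilon$ | $1+\Theta(1/\log n)$ unless P = NP |

*Table 1: The complexity of Fair Correlation Clustering on forests.*

### 2.1 A Dichotomy for Color Ratios

Our main result matches the exact algorithm of [7] up to a constant factor in the exponent.

**Theorem 1.** *Assume ETH. There are constants $\delta>0$ and $\tau_1$ such that, for every fixed color ratio with $\tau\ge\tau_1$, Fair Correlation Clustering on paths with that ratio cannot be solved in time $O(n^{\delta\tau})$.*

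Thus the optimal exponent is $\Theta(c)$ for ratio $1:c$, it is $\Theta(c_1c_2)$ for ratio $c_1:c_2$, and it is $\Theta(2^k)$ for $k$ equally frequent colors. The same reduction classifies families of ratios.

**Theorem 2.** *Let $\mathcal R$ be an infinite, recursively enumerable set of color ratios. Fair Correlation Clustering on paths with a ratio in $\mathcal R$ is W[1]-hard parameterized by $d$. For $\mathcal R=\{1:c\mid c\ge1\}$ it is also NP-hard.*

Finite families are solvable in polynomial time on forests [7], so this is a dichotomy. We obtain one for graph classes as well.

**Corollary 3.** *Assume FPT ≠ W[1]. On a class of graphs closed under taking subgraphs, Fair Correlation Clustering is fixed-parameter tractable in $d$ if and only if the class has bounded treedepth.*

*Proof.* Bounded treedepth is covered by [6, Theorem 4]. A subgraph-closed class of unbounded treedepth contains all paths, so Theorem 2 applies. ∎

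The reduction uses a colored path that can be cut into permitted pieces in essentially two ways, much as a row of dominoes can be shifted by one position. The shift changes the numbers of pieces of $\Omega(\tau)$ kinds by amounts that we can prescribe independently. The rest of the instance dictates how many pieces of each kind are needed.

### 2.2 Relaxed Fairness

For ratio $1:c$, all of these lower bounds persist under the relaxed fairness of Bera et al. [5]. It is enough to require that each cluster contains a vertex of the minority color (Theorem 15).

### 2.3 Approximations

If the cluster size is small, we can get within a small additive error of the optimum in polynomial time (Theorem 12). This leads to the following pair of results.

**Theorem 4.** *Fair Correlation Clustering on forests has a polynomial-time algorithm with approximation ratio*
$$1+O\Big(\min\Big\{\frac1{\log n},\ \Big(\frac{\log n}{n}\Big)^{1/(k+1)}\Big\}\Big).$$
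*For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be computed in time $2^{2^{O(1/\varepsilon)}}+n^{O(1)}$. All hidden constants are absolute.*

**Theorem 5.** *There is a constant $\alpha>0$ such that approximating Fair Correlation Clustering within $1+\alpha/\log n$ is NP-hard, even on trees of diameter 4 with equally frequent colors. Under ETH, no approximation scheme for these trees runs in time $n^{2^{o(1/\varepsilon)}}$.*

The PTAS in [7, Section 8] is stated with running time $O(n^{\mathrm{poly}(1/\varepsilon)})$. Its analysis treats $\tau$ as polynomial in $d$. This is valid for a fixed number of colors, but in general the analysis gives the exponent $2^{O(1/\varepsilon)}$. If the constant hidden in the stated bound is absolute, then that bound and Theorem 5 would put NP in quasi-polynomial time. If the constant may depend on $\varepsilon$, then the bound follows from Theorem 4.

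### 2.4 Summary and Outlook

On forests, both the exponent of exact algorithms and the error of polynomial-time approximations are now known up to constant factors. Theorem 5 uses vertices of large degree and $\Theta(\log n)$ colors. We do not determine the best approximation ratio on paths or for a fixed number of colors.

## 3 Preliminaries

### 3.1 Notation

Graphs have $n$ vertices and $m$ edges, and logarithms are binary. Let $\mathbf c=(c_1,\dots,c_k)$ and $p=n/d$. Vectors are compared coordinatewise, and $|u|$ is the sum of the entries of $u\in\mathbb N^k$.

The *type* $\operatorname{tp}(S)\in\mathbb N^k$ of a vertex set $S$ counts its vertices of each color. We regard a multiset of types as a vector of multiplicities, and write $\langle v\rangle$ for the multiset consisting of one copy of $v$.

A clustering is *minimal* if each cluster has type $\mathbf c$. It is then fair and has $p$ clusters. The *pieces* of a clustering are the connected components of the subgraphs induced by its clusters.

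We identify a colored path with a word over $\{1,\dots,k\}$. A *factor* is an interval of the word, and a *factorization* is a partition into nonempty factors.

### 3.2 Problem Definitions

> **Fair Correlation Clustering**
> **Input:** A vertex-colored graph.
> **Task:** Find a fair clustering of minimum cost.

We denote the minimum cost by OPT. The decision version asks whether $\mathrm{OPT}\le K$ for a given $K$.

> **Multidimensional Subset Sum**
> **Input:** Vectors $a_1,\dots,a_N,t\in\mathbb N^D$, written in unary.
> **Task:** Decide whether $\sum_{i\in J}a_i=t$ for some $J\subseteq\{1,\dots,N\}$.

The second problem is NP-hard, since it contains Exact Cover. It is W[1]-hard parameterized by $D$ [12].

## 4 Structural Insights

We use the following result of Casel et al.

**Lemma 6** ([7, Lemmas 4 and 5]). *Every colored forest has a minimum-cost fair clustering that is minimal.*

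The next identity extends [7, Lemma 3] to clusters of unequal size in a forest.

**Lemma 7.** *A clustering $\mathcal P$ of a forest with $\pi$ pieces has cost*
$$\frac{(d-5)n}{2}+m+2\pi+\frac12\sum_{S\in\mathcal P}(|S|-d)^2+\frac{d^2}{2}\,(p-|\mathcal P|).$$

*Proof.* Exactly $n-\pi$ edges lie within clusters, so the cost is $\sum_S\binom{|S|}2+m-2(n-\pi)$. Now substitute $\sum_S|S|^2=\sum_S(|S|-d)^2+dn+d^2(p-|\mathcal P|)$. ∎

The last two terms vanish for minimal clusterings. Hence the task is to find a minimal clustering with the fewest pieces. As observed in [7], the choice matters little when $d$ is large.

**Lemma 8.** *In a forest with $d\ge3$, we have $\mathrm{OPT}\ge dn/9$, and every minimal clustering costs at most $(1+18/d)\,\mathrm{OPT}$.*

*Proof.* Each of the $n/d$ clusters of a minimal clustering contains at least $\binom d2-(d-1)\ge d^2/9$ non-edges. By Lemma 7, the costs of two minimal clusterings differ by at most $2n$. ∎

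## 5 Hardness Results

We reduce from Multidimensional Subset Sum in dimension $\Omega(\tau)$. Throughout this section, fix a ratio with $\tau>12^{12}$.

### 5.1 Admissible Types

We first assign roles to the colors. We also define a number $g$ and three words $R_1,R_2,R_3$, each consisting of $g$ red letters.

- **Case A: some $c_i\ge12$.** Renumber the colors so that $c_2\ge12$. Color 2 is the only *red* color. Let $g=\lfloor c_2/6\rfloor$, let each $R_i$ consist of $g$ letters of color 2, and set $h_2=g-1$.
- **Case B: all $c_i\le11$.** Then $k\ge13$, and we call the colors $2,\dots,13$ *red*. Let $g=2$, $R_1=(2,3)$, $R_2=(4,5)$, and $R_3=(6,7)$. Set $h_i=0$ for all red colors $i$.

In both cases, color 1 is *blue*. Set $h_1=\lfloor c_1/5\rfloor$ and $b=c_1-h_1$, and let $B$ be the word of $b$ blue letters. For each color $i$ that is neither red nor blue, set $h_i=c_i$.

The *weight* $w(\cdot)$ of a word or type is its number of red letters. With $W=w(\mathbf c)$, we have
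$$W\ge12,\qquad 2\le g\le W/6,\qquad c_1<2b.$$

The elements of $Q=\{u\in\mathbb N^k\mid u\le h\}$ are called *payloads*. A payload has weight less than $g$ and fewer than $b$ blue letters.

There are many payloads. We have $h_1+1\ge(c_1+1)/5$, and in Case A also $h_2+1=g\ge(c_2+1)/9$. In both cases, therefore, $|Q|\ge\tau/(5\cdot12^{12})$. At most $k+1\le1+\log\tau$ payloads have $|u|\le1$. So there are absolute constants $\kappa>0$ and $\tau_0>12^{12}$ with
$$|\{u\in Q: |u|\ge2\}|\ge\kappa\tau\ge1\qquad\text{whenever }\tau\ge\tau_0. \tag{1}$$

Let $H=R_2R_3$ and $z=\operatorname{tp}(R_1BR_2)$. The *admissible* types are
$$\operatorname{tp}(B),\qquad \operatorname{tp}(HB),\qquad \operatorname{tp}(HBR_1),\qquad z+u\ \ (u\in Q).$$
By construction, every admissible type $v$ satisfies
$$v\le\mathbf c,\qquad v_1\ge b,\qquad\text{and either } v=\operatorname{tp}(B)\text{ or }2g\le w(v)\le3g. \tag{2}$$
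A factor of admissible type is *bare* in the first of these two cases and *heavy* in the second.

### 5.2 The Choice Gadget

Let $\tau\ge\tau_0$ and $D\le\kappa\tau$. By (1), we can choose distinct payloads $u_1,\dots,u_D$ with $|u_j|\ge2$. Write $u_j=u_j'+u_j''$ with nonzero payloads $u_j'$ and $u_j''$, and define
$$\Delta_j=\langle z+u_j\rangle+\langle z\rangle-\langle z+u_j'\rangle-\langle z+u_j''\rangle .$$
These vectors are linearly independent. Indeed, in a nontrivial linear combination, take an index $j$ with nonzero coefficient that maximizes $|u_j|$. No other term can cancel $\langle z+u_j\rangle$.

For a payload $u$, let $R_i[u]$ be $R_i$ with a word of type $u$ inserted after its first letter. Given $a\in\mathbb N^D$, we form a sequence of *inner labels* in three steps.

1. Start with $R_1,R_2$.
2. For each $j$, append $a[j]$ copies of the sequence $R_1,\ R_2[u_j'],\ R_1[u_j''],\ R_2$.
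3. Finish with $R_1$.

Call these labels $L_1,\dots,L_{2s+1}$, where $s=1+2|a|$. Add the two *outer labels* $L_0=L_{2s+2}=H$. The gadget for $a$ is the word
$$X(a)=B\,L_0\,B\,L_1\,B\cdots B\,L_{2s+2}\,B .$$
The $2s+4$ displayed copies of $B$ are its *blocks*. We number them from $0$, so that block $i$ lies between $L_{i-1}$ and $L_i$. The labels have four properties.

- **(a)** Every label starts and ends with a red letter and has fewer than $b$ blue letters.
- **(b)** An inner label has weight less than $2g$. Three consecutive inner labels have total weight less than $4g$.
- **(c)** Any two consecutive labels have total weight at most $3g$.
- **(d)** Each of $L_1,L_2,L_{2s},L_{2s+1}$ consists of exactly $g$ letters, all red.

For (b) and (c), note that the payloads in three consecutive inner labels sum to at most a single $u_j$.

The two intended factorizations of $X(a)$ are
$$(BH)\,(B)\,(L_1BL_2)\,(B)\cdots(L_{2s-1}BL_{2s})\,(B)\,(L_{2s+1}BH)\,(B),$$
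$$(B)\,(HBL_1)\,(B)\,(L_2BL_3)\,(B)\cdots(L_{2s}BL_{2s+1})\,(B)\,(HB).$$
Let $M^0(a)$ and $M^1(a)$ be their respective multisets of types. They have a common part, consisting of $s+2$ copies of $\operatorname{tp}(B)$ and one copy each of $\operatorname{tp}(HB)$, $\operatorname{tp}(HBR_1)$, and $z$. In addition, each four-label sequence for index $j$ contributes $z+u_j'$ and $z+u_j''$ to the first multiset, and $z+u_j$ and $z$ to the second. Thus all these types are admissible, and
$$M^1(a)=M^0(a)+\sum_{j=1}^D a[j]\,\Delta_j. \tag{3}$$

The next lemma says that one cannot switch between the two factorizations partway through.

**Lemma 9.** *A factorization of $X(a)$ into factors of admissible types has at most $2s+4$ factors. If it has exactly $2s+4$, then its multiset of types is $M^0(a)$ or $M^1(a)$.*

*Proof.* We first show that every factor contains a complete block. The first factor has at least $b$ blue letters, so it contains the first block. Likewise, the last factor contains the last block.

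Suppose some factor $P$ contains no complete block. By (a), the blocks are the only occurrences of $b$ consecutive blue letters, so $P$ is heavy. Its red letters lie in one label. By (b), this is an outer label, say $L_0$. Now $P$ avoids block $0$, which belongs to the first factor, and it covers at most a proper prefix of block $1$. Since $H$ has no blue letter, $P$ has fewer than $b$ blue letters, contradicting (2). This proves the first claim.

Assume there are exactly $2s+4$ factors $P_0,\dots,P_{2s+3}$. Then $P_i$ consists of block $i$, a suffix of $L_{i-1}$, and a prefix of $L_i$, where these labels exist. The factors $P_i$ and $P_{i+1}$ together cover $L_i$, so they are not both bare. For $2\le i\le2s$, their total weight is less than $4g$ by (b), so they are not both heavy. Hence $P_2,\dots,P_{2s+1}$ alternate between bare and heavy.

Suppose $P_2,P_4,\dots,P_{2s}$ are bare. We determine the other factors.

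- For odd $i$ with $3\le i\le 2s-1$, both neighbors of $P_i$ are bare, so $P_i=L_{i-1}BL_i$.
- The factor $P_{2s+1}$ is heavy, so (d) forces $P_{2s+1}=L_{2s}BL_{2s+1}$.
- We have $P_0P_1=BHBL_1$, of weight $3g$. As $P_1$ contains $L_1$, it is heavy. Hence $P_0$ is bare and $P_1=HBL_1$.
- We have $P_{2s+2}P_{2s+3}=BHB$, of weight $2g$. So one of these factors is bare and the other has type $\operatorname{tp}(HB)$.

The multiset of types is therefore $M^1(a)$.

Otherwise, $P_3,P_5,\dots,P_{2s+1}$ are bare. The mirrored argument, using (d) for $L_1$ and $L_2$, gives $M^0(a)$. ∎

### 5.3 Paths

Next we join the gadgets into one path that prescribes the types of their factors.

Let $Z$ be a word of type $\mathbf c$ that begins with all its $c_1$ blue letters and ends with all its $W$ red letters. Let $\overleftarrow Z$ be its reverse.

For an admissible type $v$, the type $\mathbf c-v$ has weight $y\ge W-3g\ge W/2$ and at most $c_1/5$ blue letters. Let $I(v)$ be a word of type $\mathbf c-v$ whose first $\lfloor y/2\rfloor$ and last $\lceil y/2\rceil$ letters are red. Set
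$$Y(v)=Z\,I(v)\,\overleftarrow Z .$$

**Lemma 10.** *Let $X_1,\dots,X_N$ be gadgets. Let $M$ be a multiset of $q\ge N$ admissible types $v^1,\dots,v^q$ whose sum is $\operatorname{tp}(X_1\cdots X_N)$, and put $Y_j=Y(v^j)$. The path*
$$G=X_1Y_1\,X_2Y_2\cdots X_NY_N\;Y_{N+1}\cdots Y_q$$
*has type $3q\,\mathbf c$. It has a minimal clustering with at most $4q$ pieces if and only if the gadgets have factorizations whose types together form $M$.*

*Proof.* The type of $G$ follows from $\operatorname{tp}(Y_j)=3\mathbf c-v^j$.

Given such factorizations, pair the factor corresponding to $v^j$ with $I(v^j)$. Make each of the $2q$ copies of $Z$ and $\overleftarrow Z$ a cluster of its own. This minimal clustering has at most $4q$ pieces. We prove the converse in three steps.

*Step 1: these $2q$ copies are the only factors of type $\mathbf c$.* Let $S$ be such a factor. Suppose first that it contains no red letter of any $Y_j$. Then its red letters lie in one gadget. Since $c_1<2b$, it does not contain two blocks, so its red letters lie in two consecutive labels. By (c), $w(S)\le3g<W$, a contradiction.

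So $S$ contains a red letter of some $Y_j$. The word $Y_j$ starts and ends with $c_1$ blue letters, and every letter adjacent to it in $G$ is blue. As $S$ has only $c_1$ blue letters, it lies within $Y_j$. The word $I(v^j)$ has fewer than $c_1$ blue letters, so $S$ contains a blue letter of $Z$ or of $\overleftarrow Z$, by symmetry of $Z$. If $S$ extended beyond $Z$, it would contain the $W$ red letters of $Z$ and the red first letter of $I(v^j)$, which is too many. Hence $S=Z$.

*Step 2: all $2q$ copies are clusters.* Take a minimal clustering with at most $4q$ pieces. It has $3q$ clusters, and by Step 1 at most $2q$ of them are single pieces. So it has at least $2q+2q$ pieces, and equality must hold. Thus all $2q$ copies are clusters, and the other $q$ clusters have exactly two pieces each. Every piece of these $q$ clusters lies within one gadget or within one $I(v^j)$.

*Step 3: no $I(v^j)$ is cut.* Call a factor of type $v$ *positive* if $w(v)/W>v_1/c_1$. Two types with sum $\mathbf c$ cannot both satisfy this inequality. So each two-piece cluster has at most one positive piece.

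Every nonempty prefix of $I(v^j)$ is positive. This is clear if it has no blue letter, because its first letter is red. Otherwise, it has at least $\lfloor y/2\rfloor\ge W/4-1/2>W/5$ red letters and at most $c_1/5$ blue ones. The same holds for suffixes.

Hence $I(v^j)$ contains one positive piece if it is uncut, and at least two if it is cut. There are $q$ such words and $q$ two-piece clusters. So each $I(v^j)$ is a piece, and these pieces lie in distinct clusters. Their partners have the types $v^1,\dots,v^q$ and partition the gadgets. ∎

### 5.4 The Reduction

**Theorem 11.** *Let a color ratio with $\tau\ge\tau_0$ and an instance of Multidimensional Subset Sum of dimension $D\le\kappa\tau$ be given. One can construct a path with that ratio and a number $K$ such that $\mathrm{OPT}\le K$ if and only if the instance is a yes-instance. The running time is bounded by a fixed polynomial in $d$ and the unary size of the instance.*

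*Proof.* We may assume $N\ge1$ and $t\le\sum_ia_i$, since other instances are trivial. Let $X_i=X(a_i)$ and
$$M=\sum_{i=1}^N M^0(a_i)+\sum_{j=1}^D t[j]\,\Delta_j .$$
For each $j$, the four-label sequences for index $j$ contribute $\sum_ia_i[j]\ge t[j]$ pairs $z+u_j',\,z+u_j''$ to the first sum. So $M$ has no negative entry and is a multiset of admissible types.

Adding $\Delta_j$ changes neither the number of types nor their sum. Hence the types in $M$ sum to $\operatorname{tp}(X_1\cdots X_N)$, and their number is the total number of blocks,
$$q=6N+4\sum_i|a_i|.$$
Construct the path $G$ of Lemma 10, which has $n=3qd$ vertices, and set
$$K=\frac{(d-5)n}2+m+8q.$$
The payloads $u_j$ are found by listing at most $D+k+1$ elements of $Q$, so the construction takes polynomial time.

By Lemmas 6, 7, and 10, we have $\mathrm{OPT}\le K$ if and only if the gadgets have factorizations whose types form $M$. Such factorizations have $q$ factors in total, so each attains the bound of Lemma 9. Thus each $X_i$ contributes $M^0(a_i)$ or $M^1(a_i)$, and either choice is available. By (3), $\mathrm{OPT}\le K$ holds exactly if some set $J$ satisfies
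$$\sum_{i\in J}\sum_j a_i[j]\,\Delta_j=\sum_j t[j]\,\Delta_j .$$
The $\Delta_j$ are linearly independent, so this is equivalent to $\sum_{i\in J}a_i=t$. ∎

*Proof of Theorem 2.* Given an instance of dimension $D$, enumerate $\mathcal R$ until a ratio with $\tau\ge\max\{\tau_0,D/\kappa\}$ appears. This happens because only finitely many ratios have $\tau$ below a given bound. The resulting $d$ is a computable function of $D$, so Theorem 11 is a parameterized reduction. For ratios $1:c$ we can take $c=O(D)$, and the reduction runs in polynomial time. ∎

*Proof of Theorem 1.* The standard reduction from 3-SAT to 1-in-3-SAT has linear size. Use one unknown per literal, and one equation per variable and per clause. This gives a system $Ax=\mathbf 1$ over $x\in\{0,1\}^N$, where $A$ is a 0/1 matrix with $r$ rows, at most three ones per row, and $N\le3r$. By ETH and the Sparsification Lemma [15], there is $\rho>0$ such that these systems cannot be decided in time $O(2^{\rho r})$.

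Set $\delta=\rho\kappa/5$. Choose $\tau_1\ge\tau_0$ so that $\delta\tau_1$ exceeds the degree of the polynomial in Theorem 11. Fix a ratio with $\tau\ge\tau_1$, and let $D=\lfloor\kappa\tau\rfloor\ge\kappa\tau/2$.

Divide the rows into $D$ groups of at most $\lceil r/D\rceil$ rows. In each column, and in the right-hand side, read the entries of a group as the digits of a number in base 4. No carries arise when columns are added. We obtain an equivalent instance of Multidimensional Subset Sum of dimension $D$ and unary size $O(r\,4^{r/D})$.

Theorem 11 turns it into a path with $n=O(r\,4^{r/D})$ vertices. An $O(n^{\delta\tau})$-time algorithm would then decide the system in time
$$r^{O(1)}\cdot4^{\delta\tau r/D}\le r^{O(1)}\cdot 2^{4\rho r/5},$$
a contradiction. ∎

## 6 Algorithms

In contrast to Theorem 1, a small additive error allows a running time that is polynomial in $\tau$.

**Theorem 12.** *In a colored forest, a minimal clustering of cost at most $\mathrm{OPT}+2d\tau(1+\log n)$ can be computed in time $(n\tau)^{O(1)}$.*

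### 6.1 A Linear Program

Let $\mathcal T$ be the set of the $\tau-1$ nonzero types $v\le\mathbf c$. A *configuration* is a multiset $\gamma\in\mathbb N^{\mathcal T}$ whose types sum to $\mathbf c$. A *splitting* $\sigma$ of a tree is a partition into connected parts with types in $\mathcal T$. Write $|\sigma|$ for its number of parts and $\mu(\sigma)$ for their multiset of types.

The algorithm maintains a spanning subforest whose components are either *active* or *frozen*. An active component may use any splitting. A frozen component has its type in $\mathcal T$ and may use only the splitting with one part.

We take a variable $x_{C,\sigma}\ge0$ for each component $C$ and each splitting $\sigma$ it may use, and a variable $y_\gamma\ge0$ for each configuration. The program is
$$\min\sum_{C,\sigma}|\sigma|\,x_{C,\sigma}\quad\text{s.t.}\quad\sum_\sigma x_{C,\sigma}=1\ \text{ for all }C,\qquad\sum_{C,\sigma}x_{C,\sigma}\,\mu(\sigma)=\sum_\gamma y_\gamma\,\gamma. \tag{LP}$$
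A component is *fractional* in a solution if at least two of its variables are positive.

**Lemma 13.** *If (LP) is feasible, we can find in time $(n\tau)^{O(1)}$ an optimal solution with fewer than $\tau$ fractional components and fewer than $\tau$ positive variables $y_\gamma$.*

*Proof.* The dual has a variable $\xi_C$ for each component and a vector of variables $\lambda\in\mathbb R^{\mathcal T}$. Its constraints are $\xi_C\le|\sigma|-\lambda\cdot\mu(\sigma)$ and $\lambda\cdot\gamma\ge0$.

To separate the first kind for an active component, we need a cheapest splitting when a part of type $v$ costs $1-\lambda_v$. Root the component. For each vertex and each type of the part containing it, store the minimum cost of the completed parts in its subtree. Merge the children one at a time, either completing the child's part or adding it to the parent's part. This takes $O(n\tau^2)$ table operations. A frozen component has only one constraint.

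To separate the second kind, compute a shortest path from $0$ to $\mathbf c$ in the acyclic graph on $\mathcal T\cup\{0\}$ that has an arc of length $\lambda_v$ from $u$ to $u+v$.

The dual has fewer than $n+\tau$ variables and integer coefficients of absolute value at most $n$. The ellipsoid method therefore yields polynomially many primal columns that support an optimal solution [14, 16]. Compute a basic optimal solution on these columns. Its support has size at most the number of components plus $\tau-1$. Each component has at least one positive variable, which gives both bounds. ∎

The last constraint of (LP) says that its left-hand side lies in the cone $\mathcal K$ generated by the configurations. This cone is closed under breaking up parts.

**Lemma 14.** *Let $\mu\in\mathcal K$, let $v=v^1+\dots+v^r$ with $v,v^1,\dots,v^r\in\mathcal T$, and let $0<\theta\le\mu[v]$. Then $\mu+\theta\big(\sum_i\langle v^i\rangle-\langle v\rangle\big)\in\mathcal K$.*

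*Proof.* Let $\Phi$ be the linear map that sends $\langle v\rangle$ to $\sum_i\langle v^i\rangle$ and fixes the other unit vectors. It maps configurations to configurations, so $\Phi(\mu)\in\mathcal K$. The vector in question is the convex combination of $\mu$ and $\Phi(\mu)$ with coefficient $\theta/\mu[v]$ on $\Phi(\mu)$. ∎

### 6.2 Rounding

*Proof of Theorem 12.* Start with the input forest and all components active. Let $\pi^*$ be the number of pieces of an optimal minimal clustering. That clustering gives a solution of (LP) of value $\pi^*$.

**Splitting the forest.** While there are active components, compute a solution as in Lemma 13 and treat each active component $C$ as follows.

1. If $C$ is not fractional, cut it according to its chosen splitting and freeze the parts.
2. If $C$ is fractional, delete all edges at a centroid of $C$. The resulting components are active. Each has at most $|C|/2$ vertices, since a fractional component has at least two vertices.

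We claim that each round keeps (LP) feasible and raises its value by at most $d\tau$. Operation 1 preserves the current solution and its value.

For operation 2, consider each splitting $\sigma$ with $x_{C,\sigma}>0$ in turn. Deleting the edges breaks the part containing the centroid into at most $d$ connected parts and leaves the other parts intact. By Lemma 14 with $\theta=x_{C,\sigma}$, the left-hand side of the last constraint stays in $\mathcal K$. The refined splittings, weighted by $x_{C,\sigma}$, induce a probability distribution on the splittings of each new component. These distributions, with suitable $y$, form a feasible solution. Its value has grown by less than $d$ per fractional component, which proves the claim.

In round $j$, active components have at most $n/2^{j-1}$ vertices. So operation 2 occurs in at most $\log n$ rounds, and after one more round all components are frozen. Their number equals the value of (LP), which is at most $\pi^*+d\tau\log n$.

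**Assembling a fair clustering.** Apply Lemma 13 once more. The multiset of types of the frozen components is $\sum_\gamma y_\gamma\gamma$, with fewer than $\tau$ positive coefficients. For each $\gamma$, form $\lfloor y_\gamma\rfloor$ clusters from whole components according to $\gamma$.

Fewer than $d\tau$ vertices remain, and their type is an integer multiple of $\mathbf c$. Group them arbitrarily into clusters of type $\mathbf c$. The result has at most $\pi^*+d\tau(1+\log n)$ pieces, and Lemma 7 gives the bound on the cost. ∎

## 7 Relaxed Fairness

In the relaxed model [5], as used in [7], each color $i$ has a lower and an upper bound in $(0,1)$ that enclose $c_i/d$. The share of color $i$ in every cluster must lie between these bounds. We use only two consequences: exactly fair clusterings are permitted, and every cluster contains every color.

**Theorem 15.** *For paths with ratio $1:c$, the lower bounds of Theorems 1 and 2 also hold under relaxed fairness, for every choice of the bounds.*

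*Proof.* Take the path and the number $K$ from Theorem 11. We are in Case A with $c_1=1$, and there are $p=3q$ blue vertices. It suffices to show that a clustering $\mathcal P$ of cost at most $K$ with a blue vertex in every cluster is exactly fair.

Let $\mathcal P$ have $\pi$ pieces and $p-e$ clusters, where $e\ge0$. Each $Y_j$ has at least $2d+6$ vertices, and only its two ends are blue. Call $j$ *deficient* if no entirely red piece is contained in $Y_j$, and let $f$ be the number of deficient indices. Every cluster has a piece with a blue vertex, so
$$\pi\ge(p-e)+(q-f)=4q-e-f.$$

If $j$ is deficient, every piece meeting $Y_j$ contains one of its ends. So some cluster contains at least $d+3$ vertices of $Y_j$, and we charge $j$ to it. A cluster $S$ with $s\ge1$ charges has $|S|-d\ge3s$. Hence $\sum_S(|S|-d)^2\ge9f$. By Lemma 7,
$$0\ \ge\ \operatorname{cost}(\mathcal P)-K\ =\ 2(\pi-4q)+\frac12\sum_S(|S|-d)^2+\frac{d^2e}2\ \ge\ \frac52f+\Big(\frac{d^2}2-2\Big)e .$$
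Thus $e=f=0$. Then $\pi\ge4q$, and the same equation forces $|S|=d$ for all $S$. Each of the $p$ clusters has exactly one blue vertex, so $\mathcal P$ is exactly fair. ∎

## 8 Approximations

### 8.1 An Efficient Approximation Scheme

*Proof of Theorem 4.* For $d=2$, an optimum can be found in linear time [7, Section 6.1]. Let $d\ge3$. If $\tau\le n$, apply Theorem 12. Otherwise, return any minimal clustering. This takes polynomial time. By Lemma 8, the ratio in either case is at most
$$1+\min\Big\{\frac{18}d,\ \frac{36\,\tau\log n}{n}\Big\}.$$

If $d\ge\frac12\log n$, the first term of the minimum is $O(1/\log n)$. Otherwise $\tau\le2^d\le\sqrt n$, and the second term is $O(1/\log n)$.

Now let $d_0=(n/\log n)^{1/(k+1)}$. If $d\ge d_0$, the first term is at most $18/d_0$. Otherwise $\tau\le d^k\le d_0^k$, and the second term is at most $36/d_0$. This proves the stated ratio.

The ratio is at most $1+\varepsilon$ unless $n\le2^{O(1/\varepsilon)}$. In that case we try all partitions, in time $2^{O(n\log n)}=2^{2^{O(1/\varepsilon)}}$. ∎

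### 8.2 Hardness of Approximation

> **3-Dimensional Matching**
> **Input:** Disjoint sets $U_1,U_2,U_3$ of size $\nu$, and $p$ triples from $U_1\times U_2\times U_3$.
> **Task:** Find a largest set of pairwise disjoint triples.

By Petrank [17], there are constants $\beta$ and $\eta>0$ for which the following is NP-hard. Given an instance with each element in at most $\beta$ triples, distinguish whether there is a matching of size $\nu$ or all matchings have size at most $(1-\eta)\nu$. We may assume that $\nu$ is large and that every element lies in a triple, so $\nu\le p\le\beta\nu$.

*Proof of Theorem 5.* Let $\ell=\lceil8\log(3\nu)\rceil$. Give each element $x$ a codeword $e(x)\in\{0,1\}^\ell$ so that the codewords of distinct elements differ in at least $\ell/4$ positions. A Hamming ball of radius $\ell/4$ has at most $2^{7\ell/8}$ points, so a greedy choice succeeds. It takes time $2^{O(\ell)}=\nu^{O(1)}$.

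**Colors.** We use $14\ell$ colors. They form four *role groups* $A_0,\dots,A_3$ of size $\ell$, and five *test groups* $T_1,\dots,T_5$, each a copy of $\{1,\dots,\ell\}\times\{0,1\}$. For $e\in\{0,1\}^\ell$, let $T_j(e)$ consist of the colors $(i,e_i)$ of $T_j$, and let $\overline T_j(e)=T_j\setminus T_j(e)$. Then $|T_j(e)\cap\overline T_j(e')|$ is the Hamming distance of $e$ and $e'$.

**Items.** An item is a set of colors. For each triple $(x_1,x_2,x_3)$, create the item
$$A_0\cup T_1(e(x_1))\cup T_2(e(x_2))\cup T_3(e(x_3))$$
of role $0$. For each $x\in U_j$, create as many *copies* of $x$ as there are triples containing $x$. One copy is *marked* and has the flag $\varphi=1^\ell$. The others have $\varphi=0^\ell$. A copy is the item $A_j\cup\overline T_j(e(x))\cup F_j(\varphi)$ of role $j$, where
$$F_1(\varphi)=T_4(\varphi),\qquad F_2(\varphi)=\overline T_4(\varphi)\cup T_5(\varphi),\qquad F_3(\varphi)=\overline T_5(\varphi).$$

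Every color lies in exactly $p$ items. For the role groups, this holds because each role has $p$ items. For $T_j$ with $j\le3$, pair each triple with its own copy of its $j$-th element. For $T_4$ and $T_5$, pair copies with equal flags, using that each of the roles $1,2,3$ has $\nu$ marked copies.

Call four items *compatible* if they are a triple and copies of its three elements, all three with the same flag. Compatible items partition the colors. Among any four items that are not compatible, two share at least $\ell/4$ colors: either a role is repeated, or two codewords or flags disagree in a test group.

**The tree.** Represent each item by a star with one vertex for each of its colors. Join the center of one star to all other centers. The resulting tree has diameter 4 and ratio $1:\dots:1$. It has $n=14\ell p$ vertices, and $d=14\ell=\Theta(\log n)$.

**Completeness.** Suppose there is a matching of size $\nu$. Group its triples with the marked copies of their elements, and all other triples with unmarked copies. This gives a minimal clustering with at most $4p$ pieces. By Lemma 7,
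$$\mathrm{OPT}\le K:=\frac{(d-5)n}2+m+8p\le dn .$$

**Soundness.** Suppose all matchings have size at most $(1-\eta)\nu$, and take a minimal clustering with $\pi$ pieces. Assign each item to the cluster of its center. A leaf outside the cluster of its center is *displaced*. Each displaced leaf is a piece, so there are at most $\pi$ of them.

Call a cluster *good* if it is assigned exactly four items and these are compatible, and *bad* otherwise. A cluster holds one vertex of each color. So if a bad cluster is assigned exactly four items, at least $\ell/4$ of their vertices are displaced. If a cluster is assigned $4+s$ items with $s\ge1$, at least $s\ell$ of their vertices with role colors are displaced.

Let $s^*$ be the sum of these surpluses $s$. There are $4p$ items and $p$ clusters, so at most $2s^*$ clusters are assigned a number of items other than four. If $f$ is the number of bad clusters, it follows that $\pi\ge f\ell/4$.

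The good clusters account for all but $f$ items of role 1. At least $\nu-f$ of them therefore contain marked copies, and their triples form a matching. Hence $f\ge\eta\nu\ge\eta p/\beta$. As $\nu$ is large, we have $\ell\ge32\beta/\eta$, and so
$$\pi-4p\ \ge\ \frac{\eta\ell p}{4\beta}-4p\ \ge\ \frac{\eta\ell p}{8\beta}\ =\ \frac{\eta n}{112\beta}.$$
By Lemmas 6 and 7,
$$\mathrm{OPT}\ \ge\ K+\frac{\eta n}{56\beta}\ \ge\ \Big(1+\frac{\eta}{56\beta d}\Big)K .$$
Since $d=\Theta(\log n)$, this proves the first claim.

Finally, a scheme with running time $n^{2^{o(1/\varepsilon)}}$, run with $\varepsilon=\alpha/\log n$, would distinguish the two cases in time $2^{n^{o(1)}}$. The reduction from 3-SAT takes polynomial time, so this contradicts ETH. ∎
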